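# Sharp limits on *m*-point bounds for the learning curve of one-dimensional Gaussian processes

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalisation error of a Gaussian process can be bounded from above by keeping only $m$ training points for each test point. We determine how tight the best such bound is for one-dimensional processes with a correctly specified modified Bessel (Matérn) covariance function of order $\nu$. Errors are measured on noisy targets, and we take the worst case over the sample size, lengthscale, noise level and input distribution.

For $\nu\le 1/2$ the worst ratio of the bound to the learning curve is exactly $1+1/m$. For $1/2<\nu<1$ it is $1+\Theta(m^{-\min\{1,\,2(1-\nu)/\nu\}})$, so the rate changes at $\nu=2/3$. In the same range the worst ratio for an individual training set and test point is $1+\Theta(m^{-(1-\nu)/\nu})$. For $\nu\ge1$, and for the squared exponential covariance function, both ratios are infinite for every $m$. The main tool is a Hölder estimate for fractional splines with arbitrary knots.

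**Keywords:** Gaussian processes, Learning curves, Bounds, Screening effect, Fractional splines

## 1 Introduction

A learning curve tells us how many examples a method needs to reach a given accuracy. For a Gaussian process (GP) it involves the average of a matrix inverse over random inputs. This average is seldom available in closed form, so one turns to bounds.

One family of bounds uses the eigenvalues of the covariance function. Another, introduced by Williams and Vivarelli (2000), rests on the fact that discarding data cannot reduce the Bayesian error. They kept one or two training points next to each test point. Their experiments showed these bounds to be tighter for rougher processes, which they explained informally through the Markov property. Conditioning on a small subset also underlies widely used approximations to GP inference (Vecchia, 1988; Gramacy and Apley, 2015).

In this paper we ask how far this approach can be taken on the line. We allow $m$ points, chosen optimally for each training set and test point, and compare the resulting error with that of the full predictor. The table gives the worst-case relative excess for the modified Bessel covariance function of order $\nu$. The worst case is over all sample sizes, lengthscales, positive noise levels and input configurations or distributions. In the two middle rows the entries are exact up to constants depending only on $\nu$.

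| Order | One training set and test point | Learning curve |
|---|---|---|
| $0<\nu\le1/2$ | exactly $1/m$ | exactly $1/m$ |
| $1/2<\nu\le2/3$ | $m^{-(1-\nu)/\nu}$ | $m^{-1}$ |
| $2/3<\nu<1$ | $m^{-(1-\nu)/\nu}$ | $m^{-2(1-\nu)/\nu}$ |
| $\nu\ge1$ | $\infty$ | $\infty$ |

For $\nu<1$ the optimal $m$-point upper bound therefore gives a lower bound at every sample size, and the two meet as $m$ grows. The matching examples limit every rule for selecting the points.

Sections 2 and 3 collect what we need about GPs and covariance functions, and Section 4 defines the $m$-point bounds. Section 5 reviews earlier results, states the theorem and proves the inequalities. Section 6 constructs the examples, and Section 7 discusses what remains open. The spline estimates are in the appendices.

## 2 Gaussian processes

Let $y$ be a zero-mean stationary GP on $\mathbb R$ with covariance function $C_p$, where $C_p(0)=1$. We observe $t_i=y(x_i)+\text{noise}$ for $i=1,\dots,n$. The noise is independent and Gaussian with variance $\sigma^2>0$. For a random variable $Z$ we write $\|Z\|^2=\mathcal E[Z^2]$.

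Let $K_p$ be the matrix with entries $C_p(x_i-x_j)$, and let $K=K_p+\sigma^2I$. For a test point $x$ let $\mathbf k$ have entries $C_p(x-x_i)$. The weights of the optimal predictor, the posterior variance of $y(x)$, and the error on a noisy target at $x$ are
$$\mathbf w=K^{-1}\mathbf k,\qquad v=1-\mathbf k\cdot\mathbf w,\qquad E(x)=\sigma^2+v .$$
By orthogonality, a predictor with other weights $\mathbf a$ has error
$$E(x)+\|(\mathbf a-\mathbf w)\cdot\mathbf t\|^2. \tag{1}$$
For a function $f$ we write $\mathbf a\cdot f=\sum_i a_if(x_i)$, and we define the error functional
$$\mu(f)=f(x)-\mathbf w\cdot f .$$
Since $\sigma^2>0$, all errors are continuous in the inputs. When proving inequalities between them we may therefore assume that $x,x_1,\dots,x_n$ are distinct.

We shall use two known devices. The first expresses noisy prediction as a mixture of noise-free predictions (see Mutný et al., 2020). Consider the expansion
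$$\det K=\sum_{S\subseteq\{1,\dots,n\}}\sigma^{2(n-|S|)}\det (K_p)_{SS}.$$
Differentiating with respect to the entries of $K_p$ gives $K^{-1}=\sum_S a_S\,(K_p)_{SS}^{-1}$, with the inverses padded by zeros. The coefficients $a_S=\sigma^{2(n-|S|)}\det(K_p)_{SS}/\det K$ are non-negative and sum to one. Hence
$$\mathbf w=\sum_Sa_S\mathbf w_S,\qquad \mu=\sum_Sa_S\mu_S,\qquad v=\sum_Sa_Sv_S, \tag{2}$$
where the subscript $S$ refers to prediction from noise-free observations on $S$.

The second device is Maurey's sampling argument (Pisier, 1981). Suppose that $Z=\sum_l c_lZ_l$ with $c_l\ge0$, $\sum_l c_l\le B$ and $\|Z_l\|\le1$. Then some linear combination $Z'$ of at most $k$ of the $Z_l$ satisfies
$$\|Z-Z'\|^2\le (B^2-\|Z\|^2)/k. \tag{3}$$
To see this, average $k$ independent draws, each equal to $BZ_l$ with probability $c_l/B$ and to zero otherwise.

## 3 Covariance functions

The modified Bessel covariance function of real order $\nu>0$ and its power spectrum are
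$$C_p(r)=\kappa_\nu\,(|r|/\lambda)^\nu\,\mathcal K_\nu(|r|/\lambda),\qquad \hat C_p(\omega)\propto(1+\lambda^2\omega^2)^{-s},\qquad s=\nu+\tfrac12 .$$
The functions MB$_1$, MB$_2$ and MB$_3$ of Williams and Vivarelli have $\nu=1/2$, $3/2$ and $5/2$. The squared exponential (SE) function is $\exp(-r^2/2\lambda^2)$. Our inputs range over the whole line, so we rescale them and take $\lambda=1$.

All these functions are positive and decreasing in $|r|$. As $r\to0$, the quantity $1-C_p(r)$ is asymptotic to a positive multiple of
$$|r|^{2\nu}\ \ (\nu<1),\qquad r^2\log(1/|r|)\ \ (\nu=1),\qquad r^2\ \ (\nu>1\text{ and SE}). \tag{4}$$

Most of the work concerns $1/2<\nu<1$. In this range we set
$$\alpha=2\nu-1\in(0,\nu),\qquad \theta=(1-\nu)/\nu\in(0,1).$$
The symbols $\lesssim$ and $\asymp$ hide positive constants depending only on $\nu$. In this range $C_p'$ is continuous, and the standard expansions of $\mathcal K_\nu$ at zero and infinity give
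$$\|y(r)-y(0)\|\le A|r|^\nu,\qquad |C_p'(r)|\lesssim|r|^{\nu-1},\qquad |C_p''(r)|\lesssim|r|^{\alpha-1} \tag{5}$$
for all $r\neq0$, with $A=A(\nu)$. We write $[f]_\gamma=\sup|f(r)-f(r')|/|r-r'|^\gamma$, and $[f]_{\gamma,I}$ when the supremum is restricted to an interval $I$.

## 4 The learning curve and its *m*-point bounds

Let $E_m(x)$ be the smallest error at $x$ of a GP trained on at most $m$ of the $n$ examples. The subset may depend on $x$ and on all the training inputs, but not on the targets. Clearly $E(x)\le E_m(x)$.

Now draw $x,x_1,\dots,x_n$ independently from a distribution $p$ on $\mathbb R$. The learning curve and its optimal $m$-point upper bound are
$$E^g(n)=\mathcal E[E(x)]\ \le\ E^*_m(n)=\mathcal E[E_m(x)] .$$
For uniform inputs on $[0,1]$, $E_1^*$ is the one-point bound $E_1^u$ of Williams and Vivarelli, and $E_2^*$ is at most their two-point bound $E_2^u$.

We measure tightness by
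$$L_m=\sup_{n,\ \sigma^2,\ p}\frac{E_m^*(n)}{E^g(n)},\qquad\qquad W_m=\sup_{n,\ \sigma^2,\ x,\,x_1,\dots,x_n}\frac{E_m(x)}{E(x)} .$$
Averaging gives $L_m\le W_m$. By definition, $L_m$ is the best constant in the lower bound $E^g(n)\ge E_m^*(n)/L_m$.

## 5 Bounds on the learning curve

Lower bounds in terms of eigenvalues are due to Micchelli and Wahba (1981), Plaskota (1996), and Opper and Vivarelli (1999). Sollich and Halees (2002) studied the limits of such bounds. They also extended the one-point upper bound to general input distributions on the line. Lederer et al. (2019) obtained upper bounds from all the inputs in a ball around the test point.

The factor $1+1/m$ is familiar as an $n\to\infty$ limit. Cover (1968) found it for nearest neighbour regression. Allison et al. (2023, 2026) studied the corresponding limit, and the rate of approach to it, for nearest neighbour GP regression. These results compare the local predictor with the noise level, which can be far below the learning curve at finite $n$.

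Comparison with the full predictor is the subject of the screening effect in spatial statistics. Stein (2002, 2011) proved asymptotic screening for noise-free observations on lattices and, for non-differentiable processes on the line, for shrinking configurations of fixed size. The following result is non-asymptotic and uniform in the inputs and the noise level.

**Theorem.** *For one-dimensional inputs and every $m\ge1$:*

*(i) If $0<\nu\le1/2$, then $L_m=W_m=1+1/m$.*

*(ii) If $1/2<\nu<1$, then $W_m-1\asymp m^{-\theta}$ and $L_m-1\asymp m^{-\min\{1,2\theta\}}$.*

*(iii) If $\nu\ge1$, or if the covariance function is SE, then $L_m=W_m=\infty$.*

The upper estimates on $L_m$ and $W_m$ are proved in this section, and the lower estimates in Section 6.

### 5.1 The case $\nu\le1/2$

Here the weights are non-negative and sum to at most one. This is a classical feature of covariance functions that are Green functions of Markov processes (Dynkin, 1980). We give the short argument.

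Let $V$ be the noise-free GP interpolant of values $f_i$ on a subset $S$. It tends to zero at infinity. Away from the inputs it is smooth and satisfies $(1-\partial^2)^sV=0$. For $s=1$ the left side is $V-V''$. For $s<1$ it is
$$V+\frac{s}{\Gamma(1-s)}\int_0^\infty (V-H_\tau V)\,e^{-\tau}\tau^{-1-s}\,d\tau,$$
where $H_\tau$ is convolution with the Gaussian density of variance $2\tau$. Both expressions are strictly positive at a positive global maximum of $V$. Therefore $V(x)\le\max\{0,\max_if_i\}$.

Taking $f$ to be minus a coordinate vector shows that $\mathbf w_S\ge0$. Taking $f\equiv1$ shows that its entries sum to at most one. By Equation 2 the same holds for $\mathbf w$.

Apply Equation 3 to $Z=\mathbf w\cdot\mathbf t$ with $B=\sqrt{1+\sigma^2}$ and $Z_i=t_i/B$. Since $B^2-\|Z\|^2=E(x)$, Equation 1 gives
$$E_m(x)\le(1+1/m)\,E(x). \tag{6}$$
In particular, for MB$_1$ the one-point bound satisfies $\tfrac12E_1^u(n)\le E^g(n)\le E_1^u(n)$ at every sample size, lengthscale and noise level.

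### 5.2 The weights for $1/2<\nu<1$

For the rest of Section 5 we take $1/2<\nu<1$. The weights can now be large and of either sign. The following estimate replaces positivity and is proved in the appendices.

**Proposition 1.** *For all distinct inputs and every $\sigma^2>0$:*

*(a) $|\mu(f)|\lesssim\sqrt v\,\big(|f(x)|+[f]_\nu\big)$.*

*(b) If $f$ vanishes on $(x-R,x+R)$, then $|\mu(f)|\lesssim\sqrt v\,R^{\nu-1}[f]_\alpha$.*

Let $\delta=\min\{1,\min_i|x-x_i|\}$. Applying (a) to $f(r)=(\delta^\nu-|r-x|^\nu)_+$ gives
$$\delta^\nu\lesssim\sqrt v. \tag{7}$$
Predicting by the nearest target, or by zero if $\delta=1$, now shows that $E_1(x)\lesssim E(x)$. This settles the upper estimates for $m\le2$. For $m\ge3$ we put $k=\lfloor m/3\rfloor$, and we may assume that $n>m$.

### 5.3 The choice of the subset

**Proposition 2.** *Let $R$ be the distance from $x$ to its $k$-th nearest training input, and define $h$ by $h^{2\nu}=\sigma^2/k$. Then $v\lesssim(R+h)^{2\nu}$ and*
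$$E_{3k}(x)-E(x)\ \lesssim\ \frac{E(x)}k+v\left(\frac h{R+h}\right)^{2-2\nu}. \tag{8}$$

*Proof.* Take $x=0$, and let $\mathcal N$ index the $k$ nearest inputs. The average of their targets predicts $y(0)$ with mean squared error at most $A^2R^{2\nu}+h^{2\nu}$. This proves the bound on $v$. It also proves Equation 8 when $R\le4h$, since the excess is then $\lesssim\sigma^2/k$.

Suppose that $R>4h$, and set $\Lambda=\sqrt v\,R^{\nu-1}$. We keep the points in $\mathcal N$, smooth the distant weights over the length $h$, and then sample from the result.

*Smoothing.* Let $\chi_j(r)=(1-|r/h-j|)_+$ for $j\in\mathbb Z$, and let $I_j$ be its support. Let $J$ consist of those $j$ for which $\chi_j(x_i)>0$ at some input with $|x_i|\ge R$. For $j\in J$ the interval $I_j$ avoids $(-R/2,R/2)$. Also $\sum_{j\in J}\chi_j(x_i)=1$ for $i\notin\mathcal N$. Define
$$Tf=\sum_{j\in J}\chi_j\,(f-\bar f_j),\qquad \bar f_j=\frac{\sum_i\chi_j(x_i)f(x_i)}{\sum_i\chi_j(x_i)} .$$
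On vectors of values at the inputs, $T$ is a symmetric matrix with quadratic form $\sum_{j\in J}\sum_i\chi_j(x_i)(f_i-\bar f_j)^2$. Hence $0\preceq T\preceq I$.

Let $\alpha\le\gamma\le1$. On $I_j$ we have $|f-\bar f_j|\le(2h)^\gamma[f]_{\gamma,I_j}$, and $[\chi_j]_\alpha\le h^{-\alpha}$. The $j$-th term of $Tf$ therefore has $\alpha$-seminorm $\lesssim h^{\gamma-\alpha}[f]_{\gamma,I_j}$. At most two terms are non-zero at any point. Since $(T\mathbf w)\cdot f=-\mu(Tf)$, Proposition 1(b) gives
$$|(T\mathbf w)\cdot f|\lesssim\Lambda h^{\gamma-\alpha}\max_{j\in J}[f]_{\gamma,I_j}. \tag{9}$$

*The cost of smoothing.* Let $Z=\sum_i(T\mathbf w)_i\,y(x_i)$ and $f(r)=\mathcal E[Z\,y(r)]$. Then $[f]_\nu\le A\|Z\|$ and $(T\mathbf w)\cdot f=\|Z\|^2$. As $\nu-\alpha=1-\nu$, Equation 9 gives $\|Z\|\lesssim\Lambda h^{1-\nu}$.

For the noise, consider $u(r)=\mu(C_p(r-\cdot))$. The equation $K\mathbf w=\mathbf k$ says that $u(x_i)=\sigma^2w_i$. We claim that $|u'(r)|\lesssim\Lambda$ for $|r|\ge R/2$.

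Indeed $u'(r)=\mu(\varphi)$ with $\varphi=C_p'(r-\cdot)$. Let $\varphi_1$ equal $\varphi$ on $[-R/4,R/4]$ and be continued by constants outside. Equation 5 gives
$$|\varphi_1(0)|+[\varphi_1]_\nu\lesssim R^{\nu-1},\qquad [\varphi-\varphi_1]_\alpha\lesssim1.$$
Proposition 1(a) applied to $\varphi_1$ and 1(b) applied to $\varphi-\varphi_1$ prove the claim.

Equation 9 with $\gamma=1$ now yields
$$\sigma^2|T\mathbf w|^2\le\sigma^2\,\mathbf w\cdot T\mathbf w=(T\mathbf w)\cdot u\lesssim\Lambda^2h^{2-2\nu}.$$
Adding the contributions of signal and noise, we obtain
$$\|(T\mathbf w)\cdot\mathbf t\|^2\lesssim\Lambda^2h^{2-2\nu}. \tag{10}$$

*Sampling.* Put $\mathbf w'=\mathbf w-T\mathbf w$. If a vector $e$ vanishes on $\mathcal N$, then $e-Te$ is the vector of values of $\sum_{j\in J}\bar e_j\chi_j$. Proposition 1(b) therefore gives
$$|\mathbf w'\cdot e|\lesssim\Lambda h^{-\alpha}\max_i|e_i|. \tag{11}$$

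Let the $Z_l$ be the variables $\pm t_i/\|t_i\|$ and $(t_i-t_j)/\|t_i-t_j\|$ for $i\ne j$. Write $\mathbf w'\cdot\mathbf t$ as a combination of the targets in $\mathcal N$ plus $\sum_lc_lZ_l$, with $c_l\ge0$ and $B=\sum_lc_l$ minimal. By linear programming duality, $B=\mathbf w'\cdot f$ for some vector $f$ that vanishes on $\mathcal N$ and satisfies
$$|f_i|\le\|t_i\|\le1+\sigma,\qquad |f_i-f_j|\le\|t_i-t_j\|\le A|x_i-x_j|^\nu+2\sigma .$$

The function $g_0(r)=\min_j(f_j+A|r-x_j|^\nu)$ has $[g_0]_\nu\le A$ and $|g_0(x_i)-f_i|\le2\sigma$. Define
$$g=\operatorname{sgn}(g_0)\min\{1,(|g_0|-2\sigma)_+\}.$$
Then $[g]_\nu\le A$, $|g|\le1$ and $|g(x_i)-f_i|\le5\sigma$. Moreover $g$ vanishes at the inputs in $\mathcal N$, so $|g(0)|\lesssim\delta^\nu\lesssim\sqrt v$ by Equation 7.

Proposition 1(a) now gives $|\mathbf w\cdot g|\lesssim\sqrt v$. Equation 9 gives $|(T\mathbf w)\cdot g|\lesssim\Lambda h^{1-\nu}\le\sqrt v$. Applying Equation 11 to $f-g$, we conclude that
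$$B\lesssim\sqrt v+\sigma\Lambda h^{-\alpha}.$$

By Equation 3, the targets in $\mathcal N$ and at most $2k$ others approximate $\mathbf w'\cdot\mathbf t$ with squared error at most
$$B^2/k\lesssim v/k+\Lambda^2h^{2\nu-2\alpha}=v/k+\Lambda^2h^{2-2\nu}.$$
Since $\Lambda^2h^{2-2\nu}=v(h/R)^{2-2\nu}$, Equations 1 and 10 complete the proof. ∎

Note that $2-2\nu=2\nu\theta$ and $v\lesssim(R+h)^{2\nu}$. The last term of Equation 8 is thus $\lesssim v^{1-\theta}(\sigma^2/k)^\theta\le E(x)k^{-\theta}$. Hence
$$W_m-1\lesssim m^{-\theta}. \tag{12}$$

### 5.4 The average over the inputs

The learning curve has a better rate because the bad case of Equation 8 cannot occur at many points of one sample. Fix $n+1$ distinct points, and predict at each from the other $n$. Let $v_i$ and $R_i$ be the resulting quantities, and put
$$q_i=(1+R_i/h)^{2\nu},\qquad \Sigma=\sum_i(\sigma^2+v_i),\qquad \vartheta=\min\{\theta,1/2\}.$$
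The last term of Equation 8 is $v_iq_i^{-\theta}\le v_iq_i^{-\vartheta}$. By exchangeability of the training and test inputs, it is enough to prove that
$$\sum_iv_iq_i^{-\vartheta}\lesssim k^{-2\vartheta}\,\Sigma . \tag{13}$$

Fix $q\ge1$ and let $r=hq^{1/(2\nu)}$, so that $r^{2\nu}=q\sigma^2/k$. Every point with $q_i\le q$ has at least $k$ other points within distance $r$. Among the points with $q_i\le q$ choose a maximal family with mutual distances greater than $2r$. It has at most $(n+1)/k$ members.

The closed intervals of radius $2r$ around these members cover all points with $q_i\le q$. Each interval contains at least two points, and no point lies in more than two intervals.

Take one such interval $I$, containing $n_I$ points, and divide it into $Q$ equal cells. We bound the $v_i$ by using simple predictors.

- In a cell with $N\ge2$ points, predict at each by the average of the other targets in the cell. The sum of the $v_i$ over the cell is $\lesssim N(r/Q)^{2\nu}+\sigma^2$.
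- At a point alone in its cell, predict by its nearest neighbour in $I$. These distances sum to at most $8r$, and $2\nu>1$. The sum of the $v_i$ over such points is therefore $\lesssim r^{2\nu}+Q\sigma^2$.

Thus $\sum_{x_i\in I}v_i\lesssim n_I(r/Q)^{2\nu}+Q\sigma^2+r^{2\nu}$. Summing over the intervals gives
$$\sum_{q_i\le q}v_i\lesssim\frac{(n+1)\sigma^2}{k}\left(qQ^{-2\nu}+Q+\frac qk\right).$$
Choose $Q=\lceil q^\beta\rceil$ with $\beta=1/(2\nu+1)<1/2$. Both $(n+1)\sigma^2$ and $\sum_i v_i$ are at most $\Sigma$, so
$$\sum_{q_i\le q}v_i\lesssim\Sigma\,\big(\min\{1,q/k^2\}+\min\{1,q^\beta/k\}\big).$$

Multiply by $q^{-\vartheta}$ and sum over $q=1,2,4,\dots$. The first minimum gives geometric series on either side of $q=k^2$, with total $\lesssim k^{-2\vartheta}$. The second minimum is at most $(q^\beta/k)^{2\vartheta}$, and so contributes at most
$$k^{-2\vartheta}\sum_qq^{-\vartheta(1-2\beta)}\lesssim k^{-2\vartheta}.$$
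This proves Equation 13, and with it
$$L_m-1\lesssim m^{-\min\{1,2\theta\}}. \tag{14}$$

## 6 Tightness of the bounds

### 6.1 The plateau

For any set of at most $m$ inputs we have $K_p\succeq\mathbf k\mathbf k^{\mathrm T}$ and $|\mathbf k|^2\le m$. Hence $\mathbf k^{\mathrm T}K^{-1}\mathbf k\le m/(m+\sigma^2)$, and
$$E_m^*(n)\ge\sigma^2\left(1+\frac1{m+\sigma^2}\right).$$
For uniform inputs on $[0,1]$, local averaging shows that $E^g(n)\to\sigma^2$. Letting $n\to\infty$ and then $\sigma^2\to0$ gives
$$L_m\ge1+1/m \tag{15}$$
for all our covariance functions. Together with Equation 6 this proves part (i). In that case uniform inputs already give the supremum.

### 6.2 Two clusters and a distant point

The remaining examples use three sites $0<\varepsilon<x$. Many observations at $0$ and $\varepsilon$ reveal a slope, which helps to predict at $x$. We choose the noise level so that $m$ observations recover at most half of this benefit.

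Let
$$D(r)=1-C_p(r)^2,\qquad c=C_p(x-\varepsilon)-C_p(x)C_p(\varepsilon),\qquad \Delta=c^2/D(\varepsilon).$$
Given $y(0)$, the variance of $y(r)$ is $D(r)$, and the covariance of $y(x)$ and $y(\varepsilon)$ is $c$. Set $\sigma^2=mD(\varepsilon)$. In each application below, $D(\varepsilon)\le\Delta$.

Suppose that all training inputs lie at $0$ or $\varepsilon$. Any $m$ targets are no more informative than the exact value $y(0)$ together with $m$ targets at $\varepsilon$. Hence
$$E_m(x)\ge\sigma^2+D(x)-\frac{c^2}{D(\varepsilon)+\sigma^2/m}=\sigma^2+D(x)-\frac\Delta2. \tag{16}$$

Suppose next that each of $0$ and $\varepsilon$ carries at least $N$ inputs. The optimal noise-free weights are $a=c/D(\varepsilon)$ at $\varepsilon$ and $C_p(x)-aC_p(\varepsilon)$ at $0$. Applying them to the two sample means adds a noise variance of at most $(2+3a^2)\sigma^2/N\le5m\Delta/N$. Hence
$$E(x)\le\sigma^2+D(x)-\Delta\,(1-5m/N). \tag{17}$$

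For learning curves we take $n\ge100$. We let $p$ put mass $\tau\le1/(4n)$ at $x$ and divide the rest equally between $0$ and $\varepsilon$. Let $\mathcal A$ be the event that no training input is at $x$ and that each other site receives at least $n/5$. The union bound and Chebyshev's inequality give
$$\Pr(\mathcal A^c)\le n\tau+3/n\le1/2.$$
By continuity, the atoms of $p$ may be replaced by narrow smooth densities.

### 6.3 The case $1/2<\nu<1$

Take $x=1$. As $\varepsilon\to0$ we have $c\sim|C_p'(1)|\,\varepsilon$ and $D(\varepsilon)\asymp\varepsilon^{2\nu}$. Thus $\Delta\asymp D(\varepsilon)^\theta$, which exceeds $D(\varepsilon)$ for small $\varepsilon$. By Equation 15 it suffices to treat large $m$. When $N=20m$, Equations 16 and 17 give $E_m(x)-E(x)\ge\Delta/4$.

First choose $D(\varepsilon)=1/m$, and place $20m$ inputs at each of $0$ and $\varepsilon$. Then $\sigma^2=1$ and $E(x)\le2$, so $W_m-1\gtrsim m^{-\theta}$.

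Next choose $D(\varepsilon)=m^{-2}$, $n=100m$ and $\tau=1/(4n)$. Then $\sigma^2=1/m$ and
$$E_m^*(n)-E^g(n)\ge\tau\Delta/8\gtrsim m^{-1-2\theta}.$$
With probability at least $1-2\tau$, the test point and the first training input both lie in $\{0,\varepsilon\}$. Using that example alone shows that
$$E^g(n)\le2\sigma^2+D(\varepsilon)+2\tau\lesssim1/m.$$
Hence $L_m-1\gtrsim m^{-2\theta}$. Together with Equations 12, 14 and 15, this proves part (ii).

### 6.4 The case $\nu\ge1$ and the SE function

Fix $n\ge100$. Put $\tau=n^{-2}$ and $\varepsilon=x/n^2$, and let $x\to0$. With $F=1-C_p$ we have
$$c=F(x)+F(\varepsilon)-F(x-\varepsilon)-F(x)F(\varepsilon).$$
Equation 4 gives $c\sim2n^{-2}F(x)$. Consequently $D(\varepsilon)/D(x)\to n^{-4}$ and $\Delta/D(x)\to1$. Equation 16, used on $\mathcal A$, yields
$$\liminf_{x\to0}E_m^*(n)/D(x)\ge\tfrac14n^{-2}.$$

For the full predictor, a single example already gives error at most $2\sigma^2+D(x)$ at every site. At $0$ and $\varepsilon$ the error is at most $2\sigma^2+D(\varepsilon)$, unless all training inputs are at $x$. At $x$ we use Equation 17 on $\mathcal A$, with $N=n/5$. Since $\Pr(\mathcal A^c)\le4/n$,
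$$\limsup_{x\to0}E^g(n)/D(x)\le(2m+1)n^{-4}+n^{-2n}+(25m+4)n^{-3}.$$
Letting $n\to\infty$ shows that $L_m=\infty$. This proves part (iii). ∎

## 7 Discussion

We have determined the worst-case tightness of $m$-point bounds for the modified Bessel family on the line. The answer is exact for $\nu\le1/2$ and $\nu\ge1$, and exact up to constants in between. It gives a precise worst-case form to the observation that such bounds work better for rough processes.

The Markov property does not decide this worst case. MB$_2$ and MB$_3$ are Markov of finite order, yet no number of points gives a uniform guarantee. Every order $\nu<1$ has such a guarantee, although among these only $\nu=1/2$ is Markov. In the examples, what matters is the value of a slope measured between two close clusters.

The theorem concerns optimally chosen subsets. The subset built in Section 5.3 uses distant points as well as the nearest ones, and its construction needs the full weights. The learning-curve examples for $\nu>2/3$ use clustered input distributions and small noise, so they do not rule out better guarantees for uniform inputs or a fixed noise level. We have not determined the constants in part (ii). Our proofs in that range use the ordering of the line and do not cover higher dimensions.

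## Appendix A: Fractional splines with arbitrary knots

In both appendices $1/2<\nu<1$, so that $1<s<3/2$. Given finitely many distinct knots $z_i$ and a function $f$, there is a unique interpolant of the form
$$U(r)=\beta_*+\sum_i\beta_i|r-z_i|^{2\nu},\qquad\sum_i\beta_i=0$$
(Duchon, 1977). It is continuously differentiable. At infinity, $U=O(|r|^\alpha)$ and $U'=O(|r|^{\alpha-1})$.

Bounds independent of the knots are known for polynomial splines (Shadrin, 2001). We need the following fractional estimate.

**Lemma 1.** *Let $\alpha\le\gamma\le\nu$, and let $z$ be a knot nearest to $r$. Then*
$$|U(r)-f(z)|\lesssim[f]_\gamma\,|r-z|^\gamma,$$
*where the seminorm may be taken over the knots alone.*

*Proof.* With one knot $U$ is constant, so assume that there are at least two.

*A representation in each gap.* Suppose that $-1$ and $1$ are consecutive knots, and let $\ell$ be the affine function agreeing with $U$ at both. Put $c_0=|\sin\pi s|/\pi$. For $|r|<1$,
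$$U(r)-\ell(r)=-c_0\int_{|r'|>1}\left(\frac{1-r^2}{r'^2-1}\right)^{s}\frac{U(r')-\ell(r')}{|r-r'|}\,dr'. \tag{18}$$
The kernel is that of Riesz (1938), continued to $s>1$ as in Abatangelo et al. (2018).

To verify the formula, continue $H(\zeta)=(U-\ell)(\zeta)(1-\zeta^2)^{-s}$ analytically from $(-1,1)$ to the plane cut along the two real rays $|r'|\ge1$. It tends to zero at infinity and is $O(|\zeta\mp1|^{1-s})$ at $\pm1$.

On the upper side of the ray $r'>1$, terms with $1\le z_i<r'$ acquire the phase $e^{i\pi(1-s)}$. All other terms acquire the phase $e^{i\pi s}$. Both phases have imaginary part $\sin\pi s<0$, so
$$\operatorname{Im}H(r'+i0)=\sin(\pi s)\,(U-\ell)(r')\,(r'^2-1)^{-s}.$$
The sign is reversed on $r'<-1$. Cauchy's formula,
$$H(r)=\frac1\pi\int_{|r'|>1}\frac{\operatorname{Im}H(r'+i0)}{r'-r}\,dr',$$
gives Equation 18.

If $z$ is the leftmost knot, the same argument applied to $(U(\zeta)-f(z))(z-\zeta)^{-s}$ gives, for $\xi>0$,
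$$U(z-\xi)-f(z)=-\int_0^\infty P_0(\eta)\,\big(U(z+\eta)-f(z)\big)\,d\eta,\qquad P_0(\eta)=\frac{c_0\,(\xi/\eta)^s}{\xi+\eta}. \tag{19}$$
Euler's beta integral shows that
$$\int_0^\infty P_0(\eta)\,\eta^\gamma\,d\eta=\xi^\gamma\,\frac{\sin(\pi\alpha/2)}{\sin\big(\pi(\gamma-\alpha/2)\big)}\le\xi^\gamma\qquad(\alpha\le\gamma\le1), \tag{20}$$
with equality at both ends of the range.

In the bounded gap write $r=1-\xi$, with $0<\xi\le1$. Let $P_\pm(\eta)$ be the positive kernel of Equation 18, including $c_0$, at $r'=\pm(1+\eta)$. With $\rho=(\xi+\eta)/(2+\eta)$ we have
$$1-s\rho\le\frac{P_+}{P_0}=(1-\rho)^s\le1-\rho,\qquad \frac{P_-}{P_0}=(1-\rho)^s\frac{\xi+\eta}{2-\xi+\eta}\le\frac{2\rho}{2+\eta}.$$
Thus $0\le P_0-P_++P_-\le(s+1)\rho P_0$ and $P_0-P_+-P_-\ge\rho P_0\,\eta/(2+\eta)$. Since $\rho P_0=c_0\xi^s\eta^{-s}/(2+\eta)$, there are positive constants $c_1,c_2$, depending only on $\nu$, such that
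$$0\le\int_0^\infty(P_0-P_++P_-)\,\eta\,d\eta\le c_1\xi^s,\qquad \int_0^\infty(P_++P_-)\,\eta^\gamma\,d\eta\le\xi^\gamma-c_2\xi^s. \tag{21}$$

*The effect of the other knots.* Consider the point at distance $\eta$ beyond an endpoint of the gap. Let $\delta(\eta)\le\eta$ be its distance to a nearest knot. Let $d(\eta)\le2\eta$ be the distance from that knot to the endpoint. We claim that, for $P=P_0$, $P_+$ or $P_-$,
$$\int_0^\infty P\,d(\eta)^\gamma\,d\eta\le c_3\int_0^\infty P\,\big(\eta^\gamma-\delta(\eta)^\gamma\big)\,d\eta, \tag{22}$$
with $c_3$ depending only on $\nu$.

For each of these kernels $\eta^sP$ is decreasing and $\eta^4P$ is increasing. Let $\mathcal J$ be the set of integers $j$ for which some knot lies beyond the endpoint at a distance in $[2^j,2^{j+1})$. Since $s>1$, the left side of Equation 22 is at most
$$\sum_{j\in\mathcal J}2^{(j+1)\gamma}\int_{2^{j-1}}^\infty P\,d\eta\ \lesssim\ \sum_{j\in\mathcal J}2^{j(\gamma+1)}P(2^j).$$
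For $j\in\mathcal J$ and $2^{j+1}\le\eta<2^{j+2}$ we have $\delta(\eta)\le3\eta/4$. These disjoint intervals contribute at least a constant multiple of the same sum to the integral on the right. This proves the claim.

*A maximum principle.* Let $\alpha<\gamma\le\nu$ and $[f]_\gamma\le1$. The ratio $|U(r)-f(z)|/|r-z|^\gamma$, with $z$ a nearest knot, tends to zero at the knots and at infinity. It therefore attains a maximum $M$ at some pair $(r,z)$. Put $\xi=|r-z|$, and suppose that $M>c_3$.

At distance $\eta$ beyond an endpoint of the gap containing $r$, the function $U$ differs from its value at that endpoint by at most $M\delta(\eta)^\gamma+d(\eta)^\gamma$. By Equation 22,
$$\int_0^\infty P\,(M\delta^\gamma+d^\gamma)\,d\eta\le M\int_0^\infty P\,\eta^\gamma\,d\eta. \tag{23}$$
The inequality is strict if there is a further knot on that side.

If the gap is unbounded, Equations 19, 20 and 23 give $M\xi^\gamma<M\xi^\gamma$, which is impossible. So the gap is bounded. After an affine change of variable and a corresponding normalisation of $f$, it is $(-1,1)$, with $z=1$, $f(1)=0$ and $|f(-1)|\le2$. Using $\int P_0\,\eta\,d\eta=\xi$, Equation 18 becomes
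$$U(r)=\frac{f(-1)}2\int_0^\infty(P_0-P_++P_-)\,\eta\,d\eta-\sum_\pm\int_0^\infty P_\pm\,\big(U(\pm(1+\eta))-f(\pm1)\big)\,d\eta .$$
Equations 21 and 23 give
$$M\xi^\gamma\le c_1\xi^s+M(\xi^\gamma-c_2\xi^s).$$
Hence in all cases $M\le\max\{c_3,c_1/c_2\}$. This bound does not depend on $\gamma$, and there are finitely many knots, so we may let $\gamma\downarrow\alpha$. ∎

**Lemma 2.** *Suppose that $0$ is a knot and $f(0)=0$. Then $|U(r)|\lesssim[f]_\nu|r|^\nu$. If $f$ vanishes on $(-R,R)$, then also $|U(r)|\lesssim R^{\nu-1}[f]_\alpha|r|^\nu$.*

*Proof.* A knot $z$ nearest to $r$ has $|r-z|\le|r|$ and $|z|\le2|r|$. Lemma 1 therefore gives
$$|U(r)|\lesssim[f]_\gamma|r|^\gamma\qquad(\gamma=\alpha,\nu), \tag{24}$$
which contains the first assertion.

For the second, let $[f]_\alpha\le1$, and apply the inversion $\tilde f(r)=|r|^{2\nu}f(1/r)$, with $\tilde f(0)=0$. This function is continuous and vanishes for $|r|\ge1/R$. For $0<|r'|\le|r|\le1/R$, using $2\nu=1+\alpha$,
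$$|\tilde f(r)-\tilde f(r')|\le|r'|^{2\nu}\frac{|r-r'|^\alpha}{|rr'|^\alpha}+\frac{|r|^{2\nu}-|r'|^{2\nu}}{|r|^\alpha}\le|r|^{1-\alpha}|r-r'|^\alpha+2|r-r'| .$$
Thus $[\tilde f]_\alpha\lesssim R^{\alpha-1}$.

If $\beta_0$ is the coefficient of the knot $0$, the inversion of $U$ is
$$\tilde U(r)=\beta_0+\beta_*|r|^{2\nu}+\sum_{z_i\ne0}\beta_i|z_i|^{2\nu}\,|r-1/z_i|^{2\nu}.$$
Its knot coefficients sum to $U(0)=0$, and $\tilde U(0)=\sum_i\beta_i=0$. So $\tilde U$ is the spline interpolating $\tilde f$ at $0$ and at the points $1/z_i$.

Equation 24 applied to $\tilde U$ gives $|U(r)|\lesssim R^{\alpha-1}|r|$. We also have $|U(r)|\lesssim|r|^\alpha$. The geometric mean of these two bounds is the second assertion. ∎

## Appendix B: Proof of Proposition 1

Take $x=0$. By Equation 2 and the concavity of the square root, it suffices to prove the proposition for each noise-free pair $(\mu_S,v_S)$. We regard $\mu_S$ as a finite signed measure. It annihilates $C_p(\cdot-x_i)$ for $i\in S$, and $\mu_S(C_p)=v_S$.

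*Smooth functions.* We use exponential weights in the manner of Combes and Thomas (1973). Let $d\mu_\pm=e^{\pm\epsilon r}d\mu_S$. The two properties just stated, followed by symmetrisation, give
$$v_S=\iint e^{\pm2\epsilon r}C_p(r-r')\,d\mu_S\,d\mu_S=\iint\cosh(\epsilon(r-r'))\,C_p(r-r')\,d\mu_\pm\,d\mu_\pm .$$
The last kernel has Fourier transform $\operatorname{Re}\hat C_p(\omega+i\epsilon)$. As $\epsilon\to0$, the ratio $(1+(\omega+i\epsilon)^2)/(1+\omega^2)$ tends to one uniformly. For a small fixed $\epsilon$ the transform is therefore at least $\hat C_p(\omega)/2$, and
$$\int|\hat\mu_\pm(\omega)|^2(1+\omega^2)^{-s}\,d\omega\lesssim v_S.$$
Now $\mu_S(g)=\tfrac12(\mu_++\mu_-)(g/\cosh\epsilon r)$ and $s<2$. The Cauchy–Schwarz inequality gives
$$|\mu_S(g)|\lesssim\sqrt{v_S}\,\Big\|\frac g{\cosh\epsilon r}\Big\|_{H^2}\lesssim\sqrt{v_S}\,\sup_r\frac{|g|+|g'|+|g''|}{1+|r|}. \tag{25}$$
This covers constant functions, so we may assume that $f(0)=0$.

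*Reduction to a spline.* Let $U$ be the fractional spline interpolating $f$ at $0$ and at the inputs in $S$. Then $\mu_S(f)=\mu_S(U)$. By Lemma 2, both parts of the proposition follow once we show that
$$|U(r)|\le N|r|^\nu\ \text{ for all }r\qquad\Longrightarrow\qquad|\mu_S(U)|\lesssim N\sqrt{v_S}. \tag{26}$$

Let $G(r)=\tfrac12e^{-|r|}$, so that $\hat G=(1+\omega^2)^{-1}$. Define $b$ by
$$\hat b=1-\frac{|\omega|^{2s}}{(1+\omega^2)^s}=1-(1-\hat G)^s=\sum_{j\ge1}(-1)^{j+1}\binom sj\hat G^{\,j}.$$
The coefficients are $O(j^{-1-s})$, and the $j$-fold convolution of $G$ has variance $2j$. Hence $b=G*b_1$ for a signed measure $b_1$ with $\int(1+|r|)\,d|b_1|<\infty$. Also $\int b=1$.

For a constant $\kappa$ depending only on $\nu$,
$$U-b*U=\kappa\sum_i\beta_i\,C_p(\cdot-z_i). \tag{27}$$
Indeed, away from $\omega=0$ the transform of $|r|^{2\nu}$ is a non-zero multiple of $|\omega|^{-2s}$. The transforms of the two sides thus agree away from zero, so the sides differ by a polynomial. Both tend to zero at infinity. For the left side this holds because $\int b=1$, $b$ has a finite first moment, and $U'$ is bounded and tends to zero. The polynomial therefore vanishes.

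Applying $\mu_S$ to Equation 27 gives
$$\mu_S(U)=\mu_S(b*U)+\kappa\beta_0v_S, \tag{28}$$
where $\beta_0$ is the coefficient of the knot $0$.

*The two terms.* The function $g=b*U=G*(b_1*U)$ satisfies $g''=g-b_1*U$. Hence $|g|$, $|g'|$ and $|g''|$ are all $\lesssim N(1+|r|)$. By Equation 25, the first term of Equation 28 is $\lesssim N\sqrt{v_S}$ in absolute value.

For the second term, let $\delta=\min\{1,\min_{i\in S}|x_i|\}$, so that $v_S\lesssim\delta^{2\nu}$. Fix a smooth even function $\phi$ supported in $(-1,1)$ with $\phi(0)=1$, and put $\psi=(-\partial^2)^s\phi$. Then $|\psi(r)|\lesssim(1+|r|)^{-1-2s}$.

The distribution $(-\partial^2)^sU$ is a fixed non-zero multiple of the measure with mass $\beta_i$ at $z_i$. Testing it against $\phi(\cdot/\delta)$, which vanishes at every knot except $0$, gives
$$|\beta_0|\lesssim\delta^{-2s}\int|U(r)|\,|\psi(r/\delta)|\,dr\lesssim N\delta^{-\nu}.$$
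Thus $|\beta_0|v_S\lesssim N\sqrt{v_S}$. This proves Equation 26 and the proposition. ∎

## References

Abatangelo, N., Jarohs, S., and Saldaña, A. (2018). Integral representation of solutions to higher-order fractional Dirichlet problems on balls. *Communications in Contemporary Mathematics*, 20(8).

Allison, R., Maciazek, T., and Stephenson, A. (2026). The theory and practice of highly scalable Gaussian process regression with nearest neighbours. arXiv:2604.07267.

Allison, R., Stephenson, A., et al. (2023). Leveraging locality and robustness to achieve massively scalable Gaussian process regression. In *Advances in Neural Information Processing Systems 36*.

Combes, J. M. and Thomas, L. (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Communications in Mathematical Physics*, 34:251–270.

Cover, T. M. (1968). Estimation by the nearest neighbor rule. *IEEE Transactions on Information Theory*, 14:50–55.

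Duchon, J. (1977). Splines minimizing rotation-invariant semi-norms in Sobolev spaces. In *Constructive Theory of Functions of Several Variables*, pages 85–100. Springer.

Dynkin, E. B. (1980). Markov processes and random fields. *Bulletin of the American Mathematical Society*, 3:975–999.

Gramacy, R. B. and Apley, D. W. (2015). Local Gaussian process approximation for large computer experiments. *Journal of Computational and Graphical Statistics*, 24:561–578.

Lederer, A., Umlauft, J., and Hirche, S. (2019). Posterior variance analysis of Gaussian processes with application to average learning curves. arXiv:1906.01404.

Micchelli, C. A. and Wahba, G. (1981). Design problems for optimal surface interpolation. In *Approximation Theory and Applications*, pages 329–348. Academic Press.

Mutný, M., Dereziński, M., and Krause, A. (2020). Convergence analysis of block coordinate algorithms with determinantal sampling. In *Proceedings of AISTATS 2020*.

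Opper, M. and Vivarelli, F. (1999). General bounds on Bayes errors for regression with Gaussian processes. In *Advances in Neural Information Processing Systems 11*.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique.

Plaskota, L. (1996). *Noisy Information and Computational Complexity*. Cambridge University Press.

Riesz, M. (1938). Intégrales de Riemann–Liouville et potentiels. *Acta Scientiarum Mathematicarum (Szeged)*, 9:1–42.

Shadrin, A. Yu. (2001). The $L_\infty$-norm of the $L_2$-spline projector is bounded independently of the knot sequence: a proof of de Boor's conjecture. *Acta Mathematica*, 187:59–137.

Sollich, P. and Halees, A. (2002). Learning curves for Gaussian process regression: approximations and bounds. *Neural Computation*, 14:1393–1428.

Stein, M. L. (2002). The screening effect in kriging. *The Annals of Statistics*, 30:298–323.

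Stein, M. L. (2011). When does the screening effect hold? *The Annals of Statistics*, 39:2795–2819.

Vecchia, A. V. (1988). Estimation and model identification for continuous spatial processes. *Journal of the Royal Statistical Society B*, 50:297–312.

Williams, C. K. I. and Vivarelli, F. (2000). Upper and lower bounds on the learning curve for Gaussian processes. *Machine Learning*, 40:77–102.
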